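# Benign Overfitting with Noisy Quantum Kernels Requires Constant Purity

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum kernels compare inputs through the overlap of their encoded states. Tomasi, Anthoine and Kadri showed that, for a class of pure-state encodings, the Local-Global kernel $k+\rho k^q$ interpolates noisy labels and remains consistent. Quantum hardware, however, prepares mixed states. We determine when the construction survives decoherence, for every circuit made of Pauli rotations by the inputs and arbitrary channels. Benign overfitting is possible if and only if the purity $P(x)=k(x,x)$ does not depend on the input. When it does, no sequence of power series in $k$ with nonnegative coefficients overfits benignly. We also find the exact rate of failure: for large $q$, and uniformly in $\rho$, the excess risk of the Local-Global interpolant is $(\max P/\min P)^{q+o(q)}$. For angle encoding on $t$ qubits with phase-flip probability $p$, this equals $(1-p)^{-t+o(t)}$. Normalizing the global component by the purity restores benign overfitting.

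## 1 Introduction

Quantum kernel methods encode inputs into quantum states and pass their overlaps to a classical kernel machine (Havlíček et al., 2019). With many qubits, these overlaps can concentrate, and the Gram matrix approaches the identity (Thanasilp et al., 2024). The model then memorizes its training set.

Memorization need not harm prediction. This is known as benign overfitting (Bartlett et al., 2020), and in fixed dimension it can be obtained by adding a narrow spike to a smooth kernel (Haas et al., 2023). Peters and Schuld (2023) exhibited it in quantum models on equispaced data. Tomasi et al. (2025) obtained it for random inputs with the *Local-Global* kernel $k+\rho k^q$. Here $k$ is a fidelity kernel, and the spike $k^q$ is the overlap of $q$ copies of the encoded states.

That analysis assumes pure states. Existing work on noisy kernels suggests that weak noise should do little damage. Heyraud et al. (2022) bound the generalization error through the average purity and interpret decoherence as regularization. H.-W. Huang et al. (2026) report simulations in which noise helps closely fitted models generalize. The negative results of Thanasilp et al. (2024) and Wang et al. (2024) concern noise that accumulates until the states are nearly indistinguishable.

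We ask whether a spike obtained by taking powers still works for mixed states. For pure states, $k(\cdot,z)$ is largest at $z$. For mixed states, its gradient at $z$ is half the gradient of the purity. The peak moves away from the training point, and the power $q$ amplifies the displacement.

**Contributions.** We show that this effect cannot be tuned away, however weak the noise is.

- We prove that a noisy encoding admits a benign Local-Global kernel if and only if its purity is constant. The impossibility extends to all power series in $k$ with nonnegative coefficients, chosen freely for each sample size (Theorem 3.2).
- We compute the exact exponential rate of the risk (Theorem 3.3).
- We show that normalization by the purity gives benign overfitting for every encoding in our class (Proposition 3.4). For large $q$, every other fixed rescaling fails, apart from constant multiples.
- We evaluate the criterion for dephasing, depolarizing noise and projected kernels (Section 4).

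## 2 Background

### 2.1 Interpolation in Kernel Regression

Let $\mathcal X\subset\mathbb R^d$ be compact and convex with nonempty interior. Let $\mu$ be a probability measure whose density on $\mathcal X$ lies between two positive constants. We observe
$$x_i\sim\mu,\qquad y_i=f^*(x_i)+\varepsilon_i,\qquad i=1,\dots,n .$$
The inputs are i.i.d. The $\varepsilon_i$ are i.i.d., independent of the inputs, with mean zero and variance $\sigma^2\in(0,\infty)$. Write $X=(x_i)$ and $Y=(y_i)$.

For a kernel $\kappa$ with reproducing kernel Hilbert space $\mathcal H_\kappa$, the ridgeless estimator and its excess risk are
$$\hat f=\kappa(\cdot,X)\,\kappa(X,X)^+Y,\qquad \mathcal R_n(\kappa)=\|\hat f-f^*\|_{L^2(\mu)}^2 .$$
A deterministic sequence $(\kappa_n)$ *overfits benignly* if $\hat f(X)=Y$ with probability tending to one and $\mathcal R_n(\kappa_n)\to0$ in probability.

### 2.2 Quantum Kernels of Noisy Circuits

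An *encoding* is a nonconstant map $x\mapsto\omega_x$ from $\mathbb R^d$ to density matrices on $s$ qubits whose entries are trigonometric polynomials with integer frequencies.

Any finite circuit of Pauli rotations by the coordinates of $x$ and of input-independent channels has entries of this form, by the usual Fourier expansion (Schuld et al., 2021). Entangling gates, data re-uploading, partial traces and non-unital noise are all allowed. A bandwidth parameter is absorbed by rescaling $\mathcal X$.

The kernel, the purity and the normalized kernel are
$$k(x,z)=\operatorname{Tr}[\omega_x\omega_z],\qquad P(x)=k(x,x)\in[2^{-s},1],\qquad \tilde k(x,z)=\frac{k(x,z)}{\sqrt{P(x)P(z)}}\in[0,1].$$
Let $P_{\min}$ and $P_{\max}$ be the extreme values of $P$ on $\mathcal X$. Let $r\in\{1,\dots,d\}$ be the maximal rank of the differential of $x\mapsto\omega_x$.

The encoding is fixed as $n\to\infty$. Like Tomasi et al., we work with exact kernel values and assume $f^*\in\mathcal H_k$.

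## 3 Local-Global Quantum Kernels under Decoherence

### 3.1 Noisy Local-Global Kernel

The separable scheme of Tomasi et al. runs the same circuit on $q$ blocks. If noise acts independently and identically on the blocks, the global state is $\omega_x^{\otimes q}$ and the global kernel is $k^q$. Their hybrid implementation, which takes the power classically, gives the same kernel. It also allows a rescaling before the power is taken, so we include one.

**Definition 3.1 (Noisy Local-Global kernel).** A *calibration* is a continuous function $w:\mathcal X\to(0,\infty)$. For $\rho>0$ and an integer $q\ge1$, set
$$k^w_{\rho,q}(x,z)=k(x,z)+\rho\,\big(w(x)k(x,z)w(z)\big)^q,$$
$$P_w=w^2P,\qquad \Gamma_w=\log\frac{\max_{\mathcal X}P_w}{\min_{\mathcal X}P_w}.$$

The choice $w=1$ is the original construction. The choice $w=P^{-1/2}$ gives $k+\rho\tilde k^q$.

One could also combine several powers, or let the degree of the local component grow. To cover all such variants, call $F(t)=\sum_{j\ge0}a_jt^j$ *admissible* if $a_j\ge0$ and $F(P_{\max})<\infty$. Power series with nonnegative coefficients are the classical entrywise maps that preserve positive semidefiniteness in all matrix sizes (Schoenberg, 1942).

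### 3.2 Theoretical Analysis

**Theorem 3.2 (Purity criterion).** *For every encoding, the following are equivalent.*

1. *The purity $P$ is constant.*
2. *Some sequence $k+\rho_nk^{q_n}$ overfits benignly.*
3. *Some sequence $F_n(k)$, with each $F_n$ admissible, overfits benignly.*

The criterion does not involve the size of the purity. A strongly mixed encoding of constant purity passes, while an almost pure encoding of varying purity fails. The next result measures the failure.

**Theorem 3.3 (Exact rate).** *Fix an encoding, a calibration $w$ and $\nu>0$.*

*(a) If $q_n/n^{1/r}\to\infty$, then with probability tending to one,*
$$\inf_{\rho>0}\mathcal R_n(k^w_{\rho,q_n})\ge e^{(\Gamma_w-\nu)q_n}.$$

*(b) If $q_n/(n^{1/r}\log n)\to\infty$, then with probability tending to one,*
$$\sup_{\rho>0}\mathcal R_n(k^w_{\rho,q_n})\le e^{(\Gamma_w+\nu)q_n}.$$

*In particular, under the condition of (b), for every positive sequence $(\rho_n)$,*
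$$\frac1{q_n}\log\mathcal R_n(k+\rho_nk^{q_n})\longrightarrow\log\frac{P_{\max}}{P_{\min}}\qquad\text{in probability.}$$

The kernel has rank $O(q^r)$, so interpolation already requires $q\gtrsim n^{1/r}$. The rate is therefore identified throughout the interpolating range, up to a logarithmic factor at its lower end. The bounds also hold when $\rho$ is chosen from the data.

The rate $\Gamma_w$ vanishes only when $w$ is proportional to $P^{-1/2}$. This calibration succeeds.

**Proposition 3.4 (Normalization).** *For every encoding, $k+\rho_n\tilde k^{q_n}$ overfits benignly whenever $0<\rho_n=o(n)$ and $n^2\,\mathbb E\,\tilde k(x_1,x_2)^{q_n}\to0$. The last condition holds if $q_n\ge n^C$, for a constant $C$ independent of $n$.*

**Sketch of proof.** For Theorem 3.2, consistency forces a typical Lagrange function to have squared $L^2$ norm $o(1/n)$. Powers of $k$ of degree $O(n^{1/r})$ cannot produce such narrow functions, so higher powers must dominate. These grow exponentially in the direction of increasing purity. Analyticity prevents the growth from being cancelled.

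For Theorem 3.3, the global component is the normalized kernel $\tilde k^q$ conjugated by the weight $P_w^{q/2}$. Although $\tilde k^q$ is typically exponentially small between distant points, its interpolation operator transmits labels across the whole domain with a loss of only $e^{-o(q)}$. Training points act as relays. A step of length $a$ costs $e^{-Ca^2q}$, and $O(1/a)$ steps cross the domain. Label noise at the least pure inputs thus reaches the purest ones and collects the full ratio of weights. We exclude cancellation by resampling the relay points.

Complete proofs are in Appendices A to E.

**Comparison with earlier work.** Tomasi et al. (2025) give sufficient conditions for periodic, translation-invariant, pure-state kernels. Proposition 3.4 uses their near-diagonal argument, which follows Haas et al. (2023). Correcting a noisy kernel through its diagonal is also an existing idea (Hubregtsen et al., 2022; Haug et al., 2023). Our contributions are the impossibility statement in Theorem 3.2 and the rate in Theorem 3.3.

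Inconsistency in fixed dimension is known for Laplace and Sobolev kernels (Rakhlin and Zhai, 2019; Buchholz, 2022; Haas et al., 2023) and for classes of translation-invariant kernels on grids (Beaglehole et al., 2023). Medvedev et al. (2024) treat Gaussian kernels under a universality ansatz. These results restrict smoothness or spectrum, and spiky-smooth sequences are designed to escape such restrictions. Theorem 3.2 allows arbitrary nonnegative coefficients for each $n$. In classical terms, dot-product kernels of these features can overfit benignly exactly when the features lie on a sphere centered at the origin.

## 4 Examples

**Dephased angle encoding.** Take the circuit for the cosine kernel, $U(x)=\bigotimes_{l=1}^dR_X(x^{(l)})$, on $\mathcal X=[-c,c]^d$ with $c\ge\pi/2$. Let each qubit undergo a phase flip with probability $p\in(0,1/2)$ between $U(x)$ and $U(z)^\dagger$. The circuit then measures
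$$k(x,z)=\prod_{l=1}^d\Big(\cos^2\frac{x^{(l)}-z^{(l)}}2-p\sin x^{(l)}\sin z^{(l)}\Big).$$
This is the kernel of the product encoding with Bloch vectors $(0,-\sqrt{1-2p}\,\sin x^{(l)},\cos x^{(l)})$. Here $r=d$ and $P(x)=\prod_l(1-p\sin^2x^{(l)})$. With $t=dq$ qubits and $q\gg n^{1/d}\log n$, Theorem 3.3 gives
$$\mathcal R_n(k+\rho k^q)=(1-p)^{-t+o_{\mathbb P}(t)}.$$
To exponential order, the risk is the reciprocal of the probability that no qubit suffers an error.

A single displaced spike does not explain this rate. For $d=1$, maximizing over $x$ gives $k(x,z)\le P(z)+p^2$. Hence, in any dimension, $(k(x,z)/P(z))^{2q}\le e^{4p^2t}$. This exponent is of second order in $p$, whereas the true one is of first order.

**Depolarizing noise.** A global depolarizing channel applied to a pure encoding gives constant purity, so benign overfitting survives. Local depolarizing noise can destroy it. Prepare $\cos\frac x2|00\rangle-i\sin\frac x2|11\rangle$ with one rotation and one CNOT, and depolarize each qubit with Bloch contraction $\lambda\in(0,1)$. Then
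$$P(x)=\tfrac14\big(1+3\lambda^4+2\lambda^2(1-\lambda^2)\cos^2x\big),$$
which is not constant.

**Projected kernels.** Reduced density matrices are also used deliberately as features (H.-Y. Huang et al., 2021). The first qubit of the noiseless state above has purity $(1+\cos^2x)/2$. Its overlap kernel therefore fails the criterion even on perfect hardware.

## 5 Conclusion

Powers of a quantum kernel can produce benign overfitting exactly when all encoded states have the same purity. Otherwise the Local-Global risk grows exponentially in the number of copies, at a rate given by the purity ratio. The hybrid implementation can avoid this by normalizing the base kernel before taking its power. Our analysis leaves open the effect of finitely many measurements and of noise levels that vanish with $n$.

---

## A Setting and Notation

Constants $c,C>0$ may change from line to line. They never depend on $n$, $q$, $\rho$ or $F$. We write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm, $L^2(E)$ for $L^2(\mu|_E)$, and $s_j(T)$ for the $j$-th largest singular value of $T$. Set
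$$Q(x,a)=\{z:|z-x|_\infty\le a\},\qquad N=\lceil(2\,r!\,n)^{1/r}\rceil,\qquad F_{\ge m}(t)=\sum_{j\ge m}a_jt^j .$$

### A.1 Function Spaces

We use the sum and product rules of Aronszajn (1950):
$$\|f\|^2_{\kappa_1+\kappa_2}=\min_{f=f_1+f_2}\big(\|f_1\|_{\kappa_1}^2+\|f_2\|_{\kappa_2}^2\big),\qquad \|fg\|_{\kappa_1\kappa_2}\le\|f\|_{\kappa_1}\|g\|_{\kappa_2}.$$

Since $\operatorname{Tr}\omega_x=1$, the space $\mathcal H_j:=\mathcal H_{k^j}$ consists of the polynomials of degree at most $j$ in the real coordinates of $\omega_x$. Its elements are trigonometric polynomials of degree $O(j)$.

The coordinates of $\omega_x$ are rational functions of the variables $\tan(x^{(l)}/2)$. By the Jacobian criterion they generate an algebra of transcendence degree $r$. Its Hilbert function gives
$$\dim\mathcal H_j\le Cj^r\qquad(j\ge1).\tag{1}$$

### A.2 Holomorphic Extensions

The map $\omega$ extends to an entire function on $\mathbb C^d$. Let $\|\omega_z\|$ be its Hilbert–Schmidt norm. Every $f\in\mathcal H_{F(k)}$ has the form $\sum_j\sqrt{a_j}\operatorname{Tr}[O_j\omega_x^{\otimes j}]$ with $\sum_j\|O_j\|^2=\|f\|^2_{F(k)}$. So $f$ is holomorphic where $\|\omega_z\|^2<P_{\max}$, and everywhere if $F$ is a polynomial. On that set,
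$$|f(z)|^2\le\|f\|_{F(k)}^2\,F(\|\omega_z\|^2).\tag{2}$$

At real $x$, the matrix $\omega_x$ and its derivatives are Hermitian. Hence, uniformly in $x\in\mathbb R^d$ and for small $\zeta\in\mathbb C^d$,
$$\log\|\omega_{x+\zeta}\|^2=\log P(x)+\operatorname{Re}\big(\nabla\log P(x)\cdot\zeta\big)+O(|\zeta|^2).\tag{3}$$

The holomorphic function $P(z)=\operatorname{Tr}[\omega_z^2]$ has positive real part near $\mathbb R^d$, and $\log|P(x+\zeta)|$ has the same expansion (3). Multiplication by $P^{-q/2}$ is an isometry from $\mathcal H_q$ onto $\mathcal H_{\tilde k^q}$. Thus, for real $x,y$ with $|y|\le c$,
$$|f(x+iy)|\le\|f\|_{\tilde k^q}\,e^{Cq|y|^2}.\tag{4}$$

### A.3 Lagrange Functions

For a kernel $\kappa$ and a finite set $Z$, let $\kappa_Z$ be the reproducing kernel of $\{f\in\mathcal H_\kappa:f|_Z=0\}$. Put
$$V_Z(x)=\kappa_Z(x,x)=\max\{f(x)^2:\|f\|_\kappa\le1,\ f|_Z=0\}.$$
If $V_Z(x)>0$, the minimum-norm function equal to $1$ at $x$ and to $0$ on $Z$ is
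$$\ell_{Z,x}=\kappa_Z(\cdot,x)/V_Z(x),\qquad \|\ell_{Z,x}\|_\kappa=V_Z(x)^{-1/2}.$$
When $\kappa_Z(S,S)$ is invertible, the Schur complement formula gives
$$\|\kappa_Z(S,S)^{-1}\|_{\rm op}\le\operatorname{Tr}\kappa_Z(S,S)^{-1}=\sum_{z\in S}\frac1{V_{(Z\cup S)\setminus\{z\}}(z)}.\tag{5}$$

## B Auxiliary Results

We use the Remez inequality of Brudnyi and Ganzburg (1973). Let $B\subset\mathbb R^d$ be a convex body, let $E\subset B$ occupy at least a fraction $\lambda>0$ of its volume, and let $\pi$ be a real polynomial. Then
$$\sup_B|\pi|\le A_d(\lambda)^{\deg\pi}\sup_E|\pi|,\qquad A_d(\lambda)\le\frac{4d}\lambda,\qquad \lim_{\lambda\to1}A_d(\lambda)=1.\tag{6}$$
We also use the standard fact that the absolute values of the coefficients of $\pi$ sum to at most $e^{C\deg\pi}$ times its supremum on a fixed cube.

**Lemma B.1.**

*(a) If $p$ is a real trigonometric polynomial of degree at most $j\ge1$ in each variable and $\mu(E)\ge\eta$, then*
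$$\sup_{|\operatorname{Im}z|_\infty\le1}|p(z)|\le(C/\eta)^{Cj}\sup_E|p|.$$

*(b) For every cube $Q\subset\mathcal X$ and $\nu>0$ there is $\eta>0$ such that, for all $q$ and all $f\in\mathcal H_{\tilde k^q}$,*
$$\mu\{x\in Q:|f(x)|\ge e^{-\nu q}\sup\nolimits_Q|f|\}\ge\eta .$$
*In particular, $\|f\|_{L^2(Q)}\ge\sqrt\eta\,e^{-\nu q}\sup_Q|f|$.*

*Proof.* On $Q(x_0,1)$, substitute $t_l=\tan((x^{(l)}-x_0^{(l)})/2)$. This maps boxes to boxes, with Jacobian bounded above and below. It gives $p=\pi(t)\prod_l(1+t_l^2)^{-j}$, where $\pi$ has degree at most $2j$ in each variable.

(a) One of finitely many such cubes meets $E$ in volume at least $c\eta$. By (6), the absolute coefficients of the corresponding $\pi$ sum to at most $(C/\eta)^{Cj}\sup_E|p|$. Each function $t_l^m(1+t_l^2)^{-j}$ with $m\le2j$ is a product of $2j$ half-angle sines and cosines. It is therefore at most $e^{Cj}$ on the strip.

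(b) Partition $Q$ into finitely many small cubes. On each, $f=\pi(t)g(x)^q$, where $\deg\pi\le Cq$ and $g$ is a positive smooth function independent of $f$ and $q$. Take the cubes so small that $\max g/\min g\le e^{\nu/2}$ on each, and consider one on which $|f|$ attains $\sup_Q|f|$.

Choose $\lambda<1$ with $A_d(\lambda)^C<e^{\nu/2}$. By (6), $|\pi|\ge e^{-\nu q/2}\sup|\pi|$ on at least a fraction $1-\lambda$ of the corresponding box. At those points $|f|\ge e^{-\nu q}\sup_Q|f|$. ∎

**Lemma B.2.** *Let $Z\subset\mathcal X$ have at most $2n$ points and let $\eta\in(0,1)$. For $\kappa=F(k)$ with $F$ admissible,*
$$V_Z(x)\ge(\eta/C)^{CN}F_{\ge N}(P(x))$$
*outside a set of $\mu$-measure at most $\eta$. For $\kappa=\tilde k^q$ with $q\ge N$, the same holds with right-hand side $(\eta/C)^{CN}$.*

*Proof.* Choose $r$ real coordinates $\varphi=(\varphi_1,\dots,\varphi_r)$ of $\omega_x$ whose differential has rank $r$ at an interior point of $\mathcal X$. Then $\varphi(\mathcal X)$ contains a cube.

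Since $\binom{N+r}r>2n$, some nonzero polynomial $\pi$ of degree at most $N$ vanishes on $\varphi(Z)$. Normalize its absolute coefficients to sum to one, and put $p=\pi\circ\varphi$. Then $\sup_{\mathcal X}|p|\ge e^{-CN}$. The product rule and $1\in\mathcal H_k$ give $\|p\|_{k^N}\le e^{CN}$. By Lemma B.1(a), $|p|\ge(\eta/C)^{CN}$ outside a set of measure at most $\eta$.

We may assume $F_{\ge N}\ne0$. Write $F_{\ge N}(t)=t^NG_0(t)$. The function $p\cdot G_0(k(\cdot,x))$ vanishes on $Z$, takes the value $p(x)G_0(P(x))$ at $x$, and has $F(k)$-norm at most $e^{CN}G_0(P(x))^{1/2}$. As $P\le1$,
$$V_Z(x)\ge e^{-CN}p(x)^2G_0(P(x))\ge e^{-CN}p(x)^2F_{\ge N}(P(x)).$$
For $\tilde k^q$, take $F(t)=t^q$ and divide by $P(x)^q$. ∎

Letting $\eta\to0$ shows that $V_Z>0$ almost everywhere, provided $F_{\ge N}\ne0$, respectively $q\ge N$. In these cases, Gram matrices on at most $2n$ independent points with densities are almost surely invertible.

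**Lemma B.3.** *If $h$ is holomorphic near the disc $|u|\le9a$ and $u_0\in[-2a,2a]$, then*
$$|h(u_0)|^2\le\sup_{[-a,a]}|h|\cdot\sup_{|u|\le9a}|h|.$$

*Proof.* Apply Hadamard's three-circle theorem to $h(a(v+v^{-1})/2)$ with radii $1$, $4$ and $16$. The first circle maps onto $[-a,a]$, the second onto an ellipse enclosing $[-2a,2a]$, and the third into the disc. The maximum principle finishes the proof. ∎

## C Proof of Theorem 3.2

If $P$ is constant, then $k+P^{-q}k^q=k+\tilde k^q$. So $1\Rightarrow2$ follows from Proposition 3.4, whose proof in Appendix E is independent of this section. The implication $2\Rightarrow3$ is immediate.

To prove $3\Rightarrow1$, suppose that $P$ is not constant and that $\kappa=F(k)$, with $F=F_n$, overfits benignly.

**Step 1: the Lagrange functions are narrow.** The Gram matrix is almost surely invertible for large $n$. If $F_{\ge N}\neq0$, this follows from Lemma B.2. Otherwise $F$ is a polynomial and the Gram determinant is analytic in the inputs. If it vanished identically, interpolation would have probability at most $\max_t\mathbb P(\varepsilon_1=t)<1$.

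Thus $\hat f=\sum_iy_i\ell_i$, where $\ell_i=\ell_{X\setminus\{x_i\},x_i}$. Let $\varepsilon'$ be an independent copy of the noise and put $\xi_i=\varepsilon_i-\varepsilon_i'$. Consistency gives $\|\sum_i\xi_i\ell_i\|_\mu\to0$ in probability.

Given $X$ and the $|\xi_i|$, this is a Rademacher sum $S$ in a Hilbert space, so $\mathbb E\|S\|^4\le3(\mathbb E\|S\|^2)^2$. By the Paley–Zygmund inequality, its squared norm is at least half of $\Sigma_n=\sum_i\xi_i^2\|\ell_i\|_\mu^2$ with conditional probability at least $1/12$. Hence $\Sigma_n\to0$ in probability. By exchangeability, for every $t>0$,
$$\mathbb P(n\xi_n^2\|\ell_n\|_\mu^2>t)\le\mathbb E\min(1,\Sigma_n/t)\to0 .$$
The variable $\xi_n$ is independent of $X$ and has a fixed nondegenerate law, so $n\|\ell_n\|_\mu^2\to0$ in probability.

By Fubini's theorem there are deterministic sets $Z=Z_n$ of $n-1$ points such that $V:=V_Z>0$ almost everywhere and, writing $\ell_x=\ell_{Z,x}$,
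$$n\|\ell_x\|_\mu^2\to0\quad\text{in $\mu$-measure as a function of }x.\tag{7}$$
The remainder of the proof is deterministic.

**Step 2: high powers dominate.** This is a localized form of the dimension bound for interpolators (compare Muthukumar et al., 2020). Fix $P_{\min}<p_0<p_1<P_{\max}$. The set $\Omega=\{x\in\mathcal X:P(x)\le p_0\}$ has positive measure.

Fix an integer $J\ge1$. Let $\chi$ be the sum of the squares of an $L^2(\Omega)$-orthonormal basis of $\mathcal H_{JN}$. By (1), $\int_\Omega\chi\,d\mu\le C_Jn$. By Markov's inequality and (7), for large $n$ there is a set $E_J\subset\Omega$ with $\mu(E_J)\ge\mu(\Omega)/2$ on which
$$V(x)>0,\qquad\chi(x)\le C_Jn,\qquad\chi(x)\|\ell_x\|_\mu^2\le1/4 .$$

For $x\in E_J$, the function $f=\sqrt{V(x)}\,\ell_x$ has unit norm. By the sum rule, $f=f_<+f_\ge$, where $f_<\in\mathcal H_{JN}$ and $|f_\ge|\le b:=F_{\ge JN}(p_0)^{1/2}$ on $\Omega$. Therefore
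$$\sqrt{V(x)}=f(x)\le b+\sqrt{\chi(x)}\,\|f_<\|_{L^2(\Omega)}\le b+\sqrt{\chi(x)}\big(\sqrt{V(x)}\|\ell_x\|_\mu+b\big).$$
It follows that
$$0<V(x)\le C_J\,n\,F_{\ge JN}(p_0)\qquad(x\in E_J).\tag{8}$$

In particular, $G:=F_{\ge N}$ is nonzero. By Lemma B.2, some $x\in E_J$ has $V(x)\ge e^{-CN}G(P_{\min})$. Since $C_Jn\le e^N$ for large $n$, (8) yields
$$G(p_1)\ge(p_1/p_0)^{JN}F_{\ge JN}(p_0)\ge(p_1/p_0)^{JN}e^{-CN}G(P_{\min}),$$
with $C$ independent of $J$. The function $\psi(t)=\log G(e^t)$ is smooth and convex for $t<\log P_{\max}$. Hence $\psi'(\log p_1)\ge(cJ-C)N$ for large $n$. As $J$ is arbitrary,
$$\psi'(\log p_1)/N\to\infty.\tag{9}$$

**Step 3: a bound at complex inputs.** Let $f$ have unit norm and vanish on $Z$, and split it as above with $J=1$. On $E_1$, (8) gives
$$|f_<|\le\sqrt V+\sqrt{G(p_0)}\le C\sqrt{nG(p_0)}.$$
Apply Lemma B.1(a) to $f_<$ and (2) to $f_\ge$. Whenever $|\operatorname{Im}z|_\infty\le1$ and $p_0\le\|\omega_z\|^2<P_{\max}$, we obtain
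$$|f(z)|^2\le e^{CN}G(\|\omega_z\|^2).\tag{10}$$

**Step 4: a point where the slope is stable.** We use the argument of Borel's growth lemma. Fix a closed ball $W$ in the interior of $\mathcal X$ on which $p_1<P<P_{\max}$ and $\nabla P\ne0$. Fix $\theta>0$, to be chosen below.

Partition $[\log p_1,\log P_{\max})$ into the intervals
$$I_j=\{t:(1+\theta)^j\le\psi'(t)/N<(1+\theta)^{j+1}\},$$
and put $\delta_j=(1+\theta)^{-j/2}$. By (9), only indices $j\ge j_n$ occur, where $j_n\to\infty$. Call $t\in I_j$ bad if $[t-\delta_j,t+\delta_j]\not\subset I_j$. The bad points have total length at most $2\sum_{j\ge j_n}\delta_j\to0$.

The image of $\mu|_W$ under $\log P$ is absolutely continuous. Together with (7) and Lemma B.2, this gives for large $n$ a point $x\in W$ such that $t=\log P(x)$ is not bad and
$$\|\ell_x\|_\mu\le1,\qquad V(x)\ge e^{-CN}G(P(x)).\tag{11}$$
If $t\in I_j$, set $\delta=\delta_j$ and $\bar q=N/\delta^2$. Then $\delta\to0$ and
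$$\bar q\le\psi'\le(1+\theta)\bar q\quad\text{on }[t-\delta,t+\delta].\tag{12}$$

**Step 5: growth along the purity gradient.** Put $g=\nabla\log P(x)$, whose length is bounded above and below on $W$. By (3), there is $c_0>0$, independent of $\theta$, with the following property: for $a=c_0\delta$ and all complex $|\zeta|\le11a$,
$$\log\|\omega_{x+\zeta}\|^2\in[t-\delta,t+\delta].$$
By (3) and (12), on this ball,
$$\psi(\log\|\omega_{x+\zeta}\|^2)\le\psi(t)+\bar q\operatorname{Re}(g\cdot\zeta)+\theta\bar q\delta+CN .$$
Define $h(\zeta)=\ell_x(x+\zeta)e^{-\bar q\,g\cdot\zeta/2}$. Applying (10) to $\sqrt{V(x)}\,\ell_x$ and using (11), we get
$$h(0)=1,\qquad|h|\le e^B\ \text{ on }|\zeta|\le11a,\qquad B=\theta\bar q\delta+CN .$$

Apply Lemma B.3 to $u\mapsto h((2a+u)g/|g|)$ with $u_0=-2a$. It gives a real point $\zeta_1=\tau g/|g|$, with $a\le\tau\le3a$, where $|h(\zeta_1)|\ge e^{-B}$.

Cauchy's estimate gives $|\nabla h|\le e^B/a$ on $|\zeta|\le4a$. So on the real ball of radius $ae^{-2B}/2$ around $\zeta_1$ we have $|h|\ge e^{-B}/2$ and $g\cdot\zeta\ge|g|a/2\ge c_1\delta$, with $c_1>0$ independent of $\theta$. For large $n$ the translate of this ball by $x$ lies in $\mathcal X$. Hence
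$$\|\ell_x\|_\mu^2\ge c\,\delta^d\exp\big(c_1\bar q\delta-2(d+1)B\big).$$
Choose $\theta=c_1/(4(d+1))$. Since $\bar q\delta=N/\delta$,
$$\|\ell_x\|_\mu^2\ge c\,\delta^d\exp\Big(\frac{c_1N}{2\delta}-CN\Big)\to\infty .$$
This contradicts (11). ∎

## D Proof of Theorem 3.3

Throughout this section $q=q_n$ and $q/N\to\infty$. Let $\tilde\Lambda$ map a label vector in $\mathbb R^n$ to its minimum-norm interpolant on $X$ for the kernel $\tilde k^q$. Let $\Lambda$ be the same map for the global kernel $(w(x)k(x,z)w(z))^q$. Then
$$\Lambda y=P_w^{q/2}\;\tilde\Lambda\big((P_w(x_i)^{-q/2}y_i)_i\big).\tag{13}$$
For an index set $I$, we identify $\mathbb R^I$ with the vectors supported on $I$.

### D.1 Propagation through the Sample

**Proposition D.1.** *Let $x_-,x_+$ be interior points of $\mathcal X$. There are $a_0,C_2>0$ such that, for every $a\in(0,a_0)$ and every integer $L\ge1$, there is an integer $L_0$ with the following property. With probability tending to one, the inputs determine a set $I$ of $L_0$ indices with $x_i\in Q(x_-,a)$ for $i\in I$ and*
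$$s_L\big(\tilde\Lambda:\mathbb R^I\to L^2(Q(x_+,a))\big)\ge e^{-C_2aq}.$$

*Proof.* Write $\kappa=\tilde k^q$.

**Choosing the relays.** Take points $c_0=x_-,c_1,\dots,c_m=x_+$ on the segment between $x_-$ and $x_+$, with $|c_{j+1}-c_j|_\infty\le a$ and $m+1\le C/a$. For small $a$, the cubes $Q_j=Q(c_j,a)$ lie in $\mathcal X$. Put $L_j=2^{m-j}L$. Let $\eta$ be valid in Lemma B.1(b) for all these cubes, with $\nu=a^2$.

Fix $\delta>0$. The ε-net theorem (Haussler and Welzl, 1987) gives an integer $M=M(L_0,\eta,\delta)$ with the following property. For any probability measure and any class of sets of VC dimension at most $L_0^2+1$, a sample of $M$ independent points meets every member of measure at least $\eta$, with probability at least $1-\delta^2$.

Split the indices into groups $0,\dots,m$ of nearly equal size. Let $I$ be the first $L_0$ indices of group $0$ with inputs in $Q_0$. For $j\ge1$, let $S_j$ be the first $M$ inputs of group $j$ that lie in $Q_{j-1}$. All these sets exist with probability tending to one.

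For each $j\ge1$, condition on which inputs of group $j$ lie in $Q_{j-1}$. The inputs remain independent, and those of $S_j$ have law $\mu(\cdot\mid Q_{j-1})$.

Let $Z_j$ be the sample with $S_{j+1},\dots,S_m$ removed. For $y\in\mathbb R^I$, let $T_jy$ be the minimum-norm function equal to $y_i$ at $x_i$ for $i\in I$ and to zero on the rest of $Z_j$. Thus $T_m=\tilde\Lambda|_{\mathbb R^I}$. For a constant $C_1\ge2$ chosen below, consider the events
$$\mathcal E_j=\big\{s_{L_j}(T_j:\mathbb R^I\to L^2(Q_j))\ge\tau_j\big\},\qquad\tau_j=e^{-(j+1)C_1a^2q}.$$
Since $\sup_{Q_0}|T_0y|\ge|y|/\sqrt{L_0}$, Lemma B.1(b) gives $\mathcal E_0$ for large $n$.

**Resampling one relay.** Condition on $Z=Z_j$ and suppose that $\mathcal E_j$ holds. There is a subspace $\mathcal Y\subset\mathbb R^I$ of dimension $L_j$ on which $\sup_{Q_j}|T_jy|\ge\tau_j|y|$. Let $S=S_{j+1}$, let $S'$ be an independent copy of it, and put $\bar S=S\cup S'$.

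For unit $y\in\mathcal Y$, the sets $\{z\in Q_j:(T_jy)(z)^2\ge\tau_j^2e^{-2a^2q}\}$ have measure at least $\eta$. They are nonnegativity sets of functions in a vector space of dimension at most $L_0^2+1$, which bounds their VC dimension. So with probability at least $1-\delta^2$,
$$|(T_jy)(S)|\ge\tau_je^{-a^2q}|y|\qquad\text{for all }y\in\mathcal Y.\tag{14}$$

Next apply (5) and Lemma B.2, with exceptional measure $\eta_n\to0$ chosen so that $N\log(C/\eta_n)=o(q)$. With probability $1-o(1)$, uniformly in $Z$,
$$\lambda:=\lambda_{\min}\big(\kappa_Z(\bar S,\bar S)\big)\ge e^{-a^2q}.\tag{15}$$

Assume (14) and (15). Adding the points of $S$ with zero labels changes the interpolant to
$$T^Sy=T_jy-\kappa_Z(\cdot,S)\,\kappa_Z(S,S)^{-1}(T_jy)(S),$$
and similarly for $S'$. Here $T^S=T_{j+1}$. For nonzero $y\in\mathcal Y$, the difference $f=(T^{S'}-T^S)y$ equals $\kappa_Z(\cdot,\bar S)b$, where the block of $b$ indexed by $S$ is $\kappa_Z(S,S)^{-1}(T_jy)(S)$. As $\|\kappa_Z(S,S)\|_{\rm op}\le M$,
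$$|b|\ge\tau_je^{-a^2q}|y|/M .$$
Moreover, $\lambda|b|^2\le\|f\|_\kappa^2=\sum_{z\in\bar S}b_zf(z)$. By Cauchy–Schwarz, some $z\in\bar S$ therefore satisfies
$$f(z)^2\ge\frac{\|f\|_\kappa^4}{2M|b|^2}\ge\frac{\lambda\|f\|_\kappa^2}{2M}.$$

**Moving to the next cube.** Write $z=c_{j+1}+u_0e$ with $|e|_\infty=1$ and $|u_0|\le2a$. Apply Lemma B.3 to $u\mapsto f(c_{j+1}+ue)$, and bound this function on the disc by (4). This gives
$$\sup_{Q_{j+1}}|f|\ge\frac{\lambda\|f\|_\kappa}{2M}e^{-Ca^2q}\ge\frac{\lambda^{3/2}|b|}{2M}e^{-Ca^2q},$$
where $C$ depends only on the encoding. Take $C_1=C+4$. By Lemma B.1(b) and (15), for large $n$,
$$\|f\|_{L^2(Q_{j+1})}\ge\frac{\sqrt\eta}{2M^2}\,\tau_je^{-(C+7/2)a^2q}|y|\ge2\tau_{j+1}|y| .$$

Thus $s_{L_j}(T^{S'}-T^S)\ge2\tau_{j+1}$ as a map into $L^2(Q_{j+1})$. Since $L_j=2L_{j+1}$, Weyl's inequality gives
$$s_{L_{j+1}}(T^S)+s_{L_{j+1}}(T^{S'})\ge2\tau_{j+1}.$$
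So, under (14) and (15), the event $\mathcal E_{j+1}$ cannot fail for both $S$ and $S'$. These two sets are independent and identically distributed given $Z_j$. Hence, on $\mathcal E_j$,
$$\mathbb P(\mathcal E_{j+1}^c\mid Z_j)^2\le\delta^2+o(1).$$

Summing over $j$ gives $\mathbb P(\mathcal E_m^c)\le m\delta+o(1)$. Neither $I$ nor $\mathcal E_m$ depends on $\delta$, so $\mathbb P(\mathcal E_m)\to1$. Finally, $\tau_m\ge e^{-C_2aq}$ because $m+1\le C/a$. ∎

### D.2 The Lower Bound

Let $K$ and $K_G$ be the Gram matrices of the local and global kernels, and put $\alpha=(K+\rho K_G)^{-1}Y$. Then $\hat f=u+v$, where $u=k(\cdot,X)\alpha\in\mathcal H_k$. The function $v$ is a combination of global kernel sections with $v(X)=Y-u(X)$, so $v=\Lambda(Y-u(X))$. Consequently,
$$\hat f-f^*\in\Lambda\varepsilon+\mathcal V,\qquad\mathcal V=\{g-\Lambda(g(X)):g\in\mathcal H_k\}.$$
The space $\mathcal V$ depends only on $X$ and has dimension at most $4^s$. If $\Pi$ is the orthogonal projection of $L^2(\mu)$ onto $\mathcal V^\perp$, then
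$$\inf_{\rho>0}\mathcal R_n(k^w_{\rho,q})\ge\|\Pi\Lambda\varepsilon\|_\mu^2.\tag{16}$$

Choose interior points $x_\pm$, and then $a$, so that
$$\log\frac{\min_{Q(x_+,a)}P_w}{\max_{Q(x_-,a)}P_w}-2C_2a\ge\Gamma_w-\frac\nu2 .$$
Fix $L$ and apply Proposition D.1 with $L+4^s$ in place of $L$. The map $\Lambda-\Pi\Lambda$ has rank at most $4^s$. So (13) gives, with probability tending to one,
$$s_L(\Pi\Lambda|_{\mathbb R^I})\ge\tau:=e^{(\Gamma_w-\nu/2)q/2}.$$

Let $O$ be the $L_0\times L$ matrix of leading right singular vectors of this map. By Cauchy–Binet, some set $I'\subset I$ of $L$ rows has $|\det O_{I'}|\ge2^{-L_0/2}$. All singular values of $O_{I'}$ are at most one, so the smallest is at least $2^{-L_0/2}$. Hence
$$\|\Pi\Lambda y\|_\mu\ge2^{-L_0/2}\tau|y|\qquad(y\in\mathbb R^{I'}).$$

Since $\sigma>0$, there are $b>0$ and $\vartheta<1$ such that $\varepsilon_1$ falls in any given interval of length $2b$ with probability at most $\vartheta$. Condition on $X$ and on the noise outside $I'$. The values of $(\varepsilon_i)_{i\in I'}$ for which $\|\Pi\Lambda\varepsilon\|_\mu\le b2^{-L_0/2}\tau$ form a set of diameter at most $2b$. Its probability is at most $\vartheta^L$.

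For large $n$ we have $b^22^{-L_0}\tau^2\ge e^{(\Gamma_w-\nu)q}$. By (16), claim (a) fails with probability at most $\vartheta^L+o(1)$. Since $L$ is arbitrary, (a) follows.

### D.3 The Upper Bound

Let $\tilde K$ be the Gram matrix of $\tilde k^q$. Apply (5) with $Z=\emptyset$ and Lemma B.2 with $\eta=n^{-2}$. With probability at least $1-1/n$,
$$\|\tilde K^{-1}\|_{\rm op}\le n(Cn^2)^{CN}=e^{o(q)},$$
because $N\log n=o(q)$. Also $|Y|^2\le n^2$ with probability tending to one.

For every $\rho>0$, the squared norm of $v$ in the space of the global kernel is
$$\rho^2\alpha^\top K_G\alpha\le\rho\,Y^\top(K+\rho K_G)^{-1}Y\le Y^\top K_G^{-1}Y\le(\min P_w)^{-q}e^{o(q)}.$$
The diagonal of that kernel is $P_w^q$, so $\sup_{\mathcal X}v^2\le e^{\Gamma_wq+o(q)}$.

The space $\mathcal H_k$ has finite dimension. By the law of large numbers, with probability tending to one, $\|g\|_\mu^2\le2|g(X)|^2/n$ for all $g\in\mathcal H_k$. As $u(X)=Y-v(X)$,
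$$\|u\|_\mu^2\le4|Y|^2/n+4\sup_{\mathcal X}v^2 .$$
These bounds do not depend on $\rho$, and they prove (b). ∎

## E Proof of Proposition 3.4

Put $m_q=\mathbb E\,\tilde k(x_1,x_2)^q$. The Gram matrix $\tilde K$ of $\tilde k^q$ has unit diagonal and nonnegative entries, so
$$\|\tilde K-I_n\|_{\rm op}\le\sum_{i\ne j}\tilde K_{ij}=O_{\mathbb P}(n^2m_q)=o_{\mathbb P}(1).$$
In particular, the estimator interpolates with probability tending to one. Write $\hat f=u+v$ as in Appendix D.2.

**The local component.** Let $\phi$ be an $L^2(\mu)$-orthonormal basis of $\mathcal H_k$, written as a column vector. Then $k(x,z)=\phi(x)^\top\Sigma\phi(z)$ for a fixed $\Sigma\succ0$, and $f^*=\phi^\top\beta^*$. Let $\Phi$ have rows $\phi(x_i)^\top$. By the Woodbury identity, $u=\phi^\top\beta$ with
$$\beta=\Big(\frac1n\Phi^\top\tilde K^{-1}\Phi+\frac{\rho_n}n\Sigma^{-1}\Big)^{-1}\frac1n\Phi^\top\tilde K^{-1}Y .$$
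By the law of large numbers, $\Phi^\top\Phi/n$ tends to the identity, $\Phi^\top Y/n\to\beta^*$, and $|Y|^2=O_{\mathbb P}(n)$. Therefore $\beta\to\beta^*$ in probability.

**The global component.** We have $v=\sum_i\gamma_i\tilde k(\cdot,x_i)^q$ with $\gamma=\tilde K^{-1}(Y-u(X))$, and $|\gamma|^2=O_{\mathbb P}(n)$. By Cauchy–Schwarz and $\tilde k\le1$,
$$\|v\|_\mu^2\le|\gamma|^2\sum_i\|\tilde k(\cdot,x_i)^q\|_\mu^2=O_{\mathbb P}(n^2m_q)=o_{\mathbb P}(1).$$
This proves consistency.

**A polynomial number of copies suffices.** The function $H(x,z)=P(x)P(z)-k(x,z)^2$ is a nonnegative trigonometric polynomial. It is not identically zero, because distinct density matrices are not proportional. Lemma B.1(a), applied on $\mathcal X\times\mathcal X$, gives $(\mu\otimes\mu)\{H\le t\}\le Ct^c$. Since $\tilde k^2\le1-H$, taking $t=q^{-1/2}$ yields
$$m_q\le Cq^{-c/2}+e^{-\sqrt q/2}.$$
Hence $n^2m_{q_n}\to0$ once $q_n\ge n^{5/c}$. ∎
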